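\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Automatic fading memory and the nonlinear convolution theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that a continuous, measurable, causal, and time-invariant filter with bounded inputs can fail to have fading memory only if its response has a corner along some line of inputs.
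On inputs of amplitude $r$, its distance to the fading memory filters is at most $6r$ times the supremum of the sizes of its corners, and this bound is optimal up to a factor of three.
In particular, every measurable differentiable filter has fading memory in the sense of Boyd and Chua.
No forgetting, contraction, compactness, or uniform smoothness is assumed.
Two nonlinear versions of the convolution theorem are deduced.
A twice differentiable filter has fading memory if and only if all of its linearizations are convolutions.
A real analytic filter has fading memory if and only if it has a Volterra series representation around a single input.
Finally, the results are applied to state equations on Banach spaces, and the estimate and the convolution theorem are carried over to continuous time.
\end{abstract}

\noindent\textbf{Key words:} automatic continuity, Baire category, convolution theorem, echo state property, fading memory property, nonlinear I/O system, Volterra series.

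\section{Introduction}

The approximation theory of input/output systems on infinite time intervals rests on the fading memory property.
Boyd and Chua \cite{BC} defined it as continuity with respect to a weighted norm and used it to obtain uniform approximations by Volterra series.
The same hypothesis underlies later universality theorems for recurrent networks \cite{GO18}.
It is therefore important to know how restrictive the hypothesis is, and what a system must look like in order to violate it.

For linear time-invariant systems, the answer is the \emph{convolution theorem} of \cite{BC}: fading memory is equivalent to the existence of a convolution representation.
The bounded linear systems without such a representation are exotic objects such as Banach limits \cite{BC,San01}.
Ortega and Rossmannek \cite{OR} showed that two weak conditions already suffice.
The output should depend continuously on each single entry of the input, and the responses to the truncations of an input should converge to the response to that input.
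They call the second condition the minimal fading memory property.
They close by asking what becomes of these ideas for nonlinear systems, where Volterra series would replace convolutions, and in continuous time.

The nonlinear situation looks different, because quite ordinary devices remember forever.
The peak detector \cite{BC} is Lipschitz continuous and has the minimal fading memory property, but it does not have fading memory.
Accordingly, the known routes to nonlinear fading memory go through a state-space model with additional structure.
They use contractivity \cite{GO18,GO19}, unique solutions on a compact state space \cite{Man,OR25a,OR25b}, or, most recently, incremental input-to-state stability \cite{BCSF}.
Volterra representations have been obtained for inputs with a finite past \cite{San99} and for filters that are analytic with respect to a weighted norm \cite{GO19}, a condition that presupposes fading memory.

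The peak detector has a second conspicuous feature: its response is not differentiable at inputs with tied peaks.
\emph{The main result of this paper is that such corners are unavoidable.}
For every continuous and measurable time-invariant filter, the part of the memory that does not fade is bounded by a universal multiple of the input amplitude times the size of the corners.
Measurability holds, for instance, for every system that is defined by Borel equations with unique solutions.
Among such systems, having a linearization along each input already implies fading memory.

The closest mathematical precedents come from functional analysis.
Christensen \cite{Chr} proved that a bounded finitely additive measure on $\N$ with the Baire property is countably additive, which is the scalar linear case of our theorem.
H\'ajek \cite{Haj} proved that a function on the unit ball of $c_0$ with a \emph{uniformly} continuous derivative is weakly sequentially continuous; see \cite{HJ,HP} for extensions to $\ell^\infty$.
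The uniformity is essential there, and the statement fails for Lipschitz functions of class $C^\infty$.
We assume no modulus of smoothness, and our estimate applies to filters that have no derivative.
The missing uniformity is supplied by time-invariance.
A generic input contains every finite pattern approximately, so the behavior of the filter at one such input controls the second differences of the output on a comeager set of inputs.
An averaging argument on binary trees turns this into a bound on the memory on that set, and a maximum principle extends the bound to all inputs.

The paper has three main sections.
Section \ref{sec_notions} fixes the notions of memory and regularity.
Section \ref{sec_main} states the estimate and the nonlinear convolution theorem, and tests their hypotheses on examples.
Section \ref{sec_appl} treats Volterra series and state equations.
The proofs and the continuous-time results are collected in the appendices.

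\section{Notions of fading memory and regularity}
\label{sec_notions}

Let $\Zc$ and $\Yc$ be separable real Banach spaces.
The results are already of interest for $\Zc=\Yc=\R$.
Write $\N=\{1,2,\dots\}$ and $\Z_-=\{\dots,-1,0\}$.
For a sequence $z=(z_t)_{t\le0}$, the symbol $\norm{z}$ denotes the supremum norm.
The shift is $(Tz)_t=z_{t-1}$.
The truncation $P_n$ keeps the $n$ most recent entries $z_{-n+1},\dots,z_0$ and sets the others to zero, and $Q_n=\mathrm{id}-P_n$.

Throughout, we fix $R\in(0,\infty]$ and set
\[
	\Vc=\{z\in\ell^\infty(\Zc):\norm{z}<R\},
	\qquad
	K_r=\{z\in\ell^\infty(\Zc):\norm{z}\le r\}\quad(r>0).
\]
\emph{The sets $K_r$ always carry the product topology}, in which they are Polish spaces.
This topology is also induced by the norm $\norm{z}_w=\sup_t w_t\norm{z_t}$ for any weighting sequence $w$, that is, any monotone $w\in(0,1]^{\Z_-}$ that tends to zero at $-\infty$.
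Causal time-invariant filters $U\colon\Vc\to\Yc^{\Z_-}$ correspond to functionals $H\colon\Vc\to\Yc$ through
\[
	U(z)_{-n}=H(T^nz),\qquad n\ge0.
\]
The letters $U$ and $H$ are always related in this way.

\begin{definition}
A functional $H\colon\Vc\to\Yc$
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item is \emph{$\infty$-continuous} if it is continuous for the supremum norm;
\item has the \emph{fading memory property (FMP)} if it is continuous on $K_r$ for every $r<R$;
\item has the \emph{minimal FMP} if $H(P_nz)\to H(z)$ for every $z\in\Vc$;
\item is \emph{measurable} if, for every $r<R$, its restriction to $K_r$ has the Baire property, that is, the preimage of any open set differs from an open set by a meager set.
\end{enumerate}
\end{definition}

Item (ii) is the definition of \cite{BC} on uniformly bounded inputs, and (i) and (iii) are taken from \cite{OR}.
Item (iv) is implied by Borel measurability, which the reader may substitute in the statements.

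\begin{remark}
\label{rem_easy}
If $H$ is $\infty$-continuous, then each $H\circ P_n$ is continuous on $K_r$.
Since $P_nz\to z$ in $K_r$ and point-wise limits of continuous maps are Borel, we have for such $H$
\[
	\text{FMP}\ \Longrightarrow\ \text{minimal FMP}\ \Longrightarrow\ \text{measurable}.
\]
Neither arrow can be reversed, as is seen from $\sup_t|z_t|$ and $\limsup_{t\to-\infty}z_t$.
The second example depends on the infinitely remote past only, so measurability by itself involves no forgetting.
\end{remark}

Following Zygmund \cite{Zyg}, we detect corners with the second difference
\[
	\Delta_hH(z)=\tfrac12\big(H(z+h)+H(z-h)\big)-H(z).
\]

\begin{definition}
The \emph{corner constant} of the filter $U$ is
\[
	\chi(U)=\sup_{z\in\Vc}\ \sup_{\norm{h}\le1}\ \limsup_{s\downarrow0}\
	\frac{\norm{U(z+sh)+U(z-sh)-2U(z)}}{2s}\ \in[0,\infty].
\]
We call $U$ \emph{differentiable} if it is a continuous and G\^ateaux differentiable map $\Vc\to\ell^\infty(\Yc)$ for the supremum norms.
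\end{definition}

The quotient above equals $s^{-1}\sup_n\norm{\Delta_{sT^nh}H(T^nz)}$.
If $s\mapsto U(z+sh)$ has one-sided derivatives at $0$, the limit superior is half the norm of their difference.
The limit is taken separately on each line, so nothing is required uniformly in $z$ or $h$.
A filter with Lipschitz constant $L$ has $\chi(U)\le L$, and a differentiable filter has $\chi(U)=0$.

\section{Nonlinear fading memory functionals}
\label{sec_main}

\subsection{Main results}

We measure the memory that does not fade by
\[
	d_r(H)=\inf\Big\{\sup_{z\in K_r}\norm{H(z)-G(z)}\ :\ G\colon K_r\to\Yc\text{ is continuous}\Big\}.
\]
Thus, $H$ has the FMP exactly when $d_r(H)=0$ for all $r<R$.

\begin{theorem}[\textbf{Automatic Fading Memory}]
\label{thm_main}
Let $H\colon\Vc\to\Yc$ be $\infty$-continuous and measurable.
Then,
\[
	d_r(H)\le 6r\,\chi(U)\qquad\text{for all } r<R.
\]
In particular, if $s\mapsto U(z+sh)$ is differentiable at $0$ in the supremum norm for all $z$ and $h$, then $H$ has the FMP.
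\end{theorem}

As in \cite{OR}, a bounded linear map $L\colon\ell^\infty(\Zc)\to\Yc$ has a \emph{formal convolution representation} if there are bounded linear maps $\kappa_t\colon\Zc\to\Yc$ with $Lh=\lim_n\sum_{t>-n}\kappa_t(h_t)$ for all $h$.
Equivalently, $L$ has the minimal FMP.
When $\Yc$ is finite-dimensional, this forces $\sum_t\norm{\kappa_t}<\infty$ by the convolution theorem of \cite{OR}.

\begin{theorem}[\textbf{Nonlinear Convolution Theorem}]
\label{thm_conv}
Suppose $U$ is differentiable.
Then, the following are equivalent.
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item $H$ has the FMP.
\item $H$ has the minimal FMP.
\item $H$ is measurable.
\end{enumerate}
They imply the next condition, and are equivalent to it if $H$ is twice Fr\'echet differentiable.
\begin{enumerate}[\upshape(i)]\setcounter{enumi}{3}
\item For every $z\in\Vc$, the linearization $DH(z)$ has a formal convolution representation.
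\end{enumerate}
If $\Zc$ is finite-dimensional, then {\upshape(i)--(iii)} are also equivalent to the following.
\begin{enumerate}[\upshape(i)]\setcounter{enumi}{4}
\item For every $r<R$, there are a weighting sequence $w$ and a constant $C$ such that $\norm{H(z)-H(z')}\le C\norm{z-z'}_w$ for all $z,z'\in K_r$.
\end{enumerate}
\end{theorem}

No measurability is assumed in the implication from (iv) to (i).

It is asked in \cite{OR} why the technical definition of Boyd and Chua should be the right one.
The next corollary describes the same class without any mention of forgetting.

\begin{corollary}
\label{cor_approx}
Let $\Zc$ and $\Yc$ be finite-dimensional.
An arbitrary functional $H\colon\Vc\to\Yc$ has the FMP if and only if, on each $K_r$ with $r<R$, it is a uniform limit of measurable functionals whose filters are differentiable.
\end{corollary}

Thus, the fading memory hypothesis in uniform approximation theorems cannot be weakened by any choice of measurable differentiable model class, whatever its architecture or state dimension.

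\subsection{Discussion and examples}

In the examples, $\Zc=\Yc=\R$, and $e^n$ is the unit impulse at time $-n$.

\subsubsection{Sharpness}

Let $H(z)=\limsup_t z_t+\liminf_t z_t$.
The first summand is convex, the second is concave, and both are $1$-Lipschitz.
For $\norm{h}\le1$, their second differences $\Delta_{sh}$ therefore lie in $[0,s]$ and $[-s,0]$, respectively, so $\chi(U)\le1$.
On the other hand, $H$ takes both values $\pm2r$ on every non-empty open subset of $K_r$, so $d_r(H)=2r$.
Hence, the best constant in Theorem \ref{thm_main} lies between $2$ and $6$.

\subsubsection{Measurability}

A Banach limit is $\infty$-continuous and linear, and it does not have the FMP \cite{BC}.
So measurability cannot be omitted.
By Theorem \ref{thm_main}, every differentiable counterexample is of this non-constructive kind, in that it produces a set without the Baire property.
The existence of such sets cannot be proved from the Zermelo--Fraenkel axioms with dependent choice \cite{She}.

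\subsubsection{Smooth functionals versus smooth filters}

It matters that $\chi(U)$ refers to the entire output sequence.
Take a smooth function $\psi$ that equals $1$ on $[0,\frac18]$ and $0$ on $[\frac14,\infty)$, and set
\[
	H(z)=\sum_{n\ge1}\psi\big(\norm{P_{n+1}(z-e^n)}_{\ell^{2n+2}}\big).
\]
The norm in the $n$-th summand lies between the supremum norm and twice that norm.
This summand vanishes unless $|z_{-n}-1|<\frac14$ and $|z_t|<\frac14$ for all $t>-n$, so the supports have mutual distance at least $\frac12$.
It follows that $H$ is Lipschitz, is of class $C^\infty$, and has the minimal FMP, and that each $DH(z)$ is a finite convolution.
Yet $H(e^n)=1$ and $H(0)=0$, so the FMP fails.

Real analyticity of the functional does not suffice either.
Consider
\[
	H(z)=\sum_{n\ge1}\frac{1}{n^2}\Big((z_{-n}-1)^2+\sum_{t\le0}2^tz_t^2\Big)^{-1}.
\]
Each real $z$ has a complex neighborhood on which the brackets are bounded away from zero uniformly in $n$, so $H$ is real analytic on $\ell^\infty(\R)$.
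It has the minimal FMP by dominated convergence, but $H(e^n)\ge2^n/n^2$.

\subsubsection{Other input spaces}

The linear theory of \cite{OR} covers all spaces $\ell^p$, whereas Theorem \ref{thm_conv} is special to $p=\infty$.
Let $p<\infty$, and let $m\ge p$ be an integer.
The filter $U(z)_t=z_t\sum_{s\le t}z_s^m$ is a continuous polynomial $\ell^p\to\ell^p$ whose functional has the minimal FMP.
However, $H(e^0+e^n)-H(e^0)=1$ for $n\ge1$, while $e^n\to0$ in the weighted $\ell^p$-norm of any weighting sequence.

\section{Volterra series and state equations}
\label{sec_appl}

\subsection*{Volterra representations}

We say that $H$ has a \emph{Volterra representation of radius $\epsilon$ at $z$}, where $0<\epsilon<R-\norm{z}$, if there are bounded multilinear maps $\kappa_{t_1,\dots,t_m}\colon\Zc^m\to\Yc$ such that
\begin{equation}
\label{eq_volterra}
	H(z+h)=H(z)+\sum_{m\ge1}\ \lim_{n\to\infty}\sum_{t_1,\dots,t_m>-n}\kappa_{t_1,\dots,t_m}(h_{t_1},\dots,h_{t_m})
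\end{equation}
for all $h\in K_\epsilon$.
As for formal convolutions, only point-wise convergence is required.

\begin{theorem}
\label{thm_volterra}
Suppose $U\colon\Vc\to\ell^\infty(\Yc)$ is real analytic for the supremum norms.
Then, the following are equivalent.
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item $H$ has the FMP (equivalently, $H$ has the minimal FMP, or is measurable).
\item $H$ has a Volterra representation of some radius at some input.
\item For every $r<R$, there is an $\epsilon>0$ such that $H$ has a Volterra representation of radius $\epsilon$ at every $z\in K_r$, whose $m$-th term has norm at most $2^{-m}$.
\end{enumerate}
\end{theorem}

This confirms the expectation in \cite{OR} that hypotheses in the known Volterra theorems can be traded for fading memory assumptions.
It also shows that a Volterra series for arbitrarily small signals forces fading memory at all amplitudes, including those at which the series diverges.

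\subsection*{Nonlinear state equations}

Let $\Xc$ be a separable Banach space, and let $f\colon\Xc\times\Zc\to\Xc$ be Borel.
The equation $x_t=f(x_{t-1},z_t)$, $t\le0$, has the \emph{echo state property (ESP)} if it has exactly one bounded solution for each $z\in\Vc$.
On compact state spaces, the ESP of a continuous state map implies fading memory \cite{Man,OR25b}.
In the present setting it does not.
For example, let $R=1$, let $S$ be the unilateral shift on a Hilbert space with orthonormal basis $(\xi_n)_{n\ge0}$, and let $x_t=z_t^2\xi_0+(1-z_t^2)Sx_{t-1}$.
The only solution has $x_0=\sum_nz_{-n}^2\prod_{i<n}(1-z_{-i}^2)\,\xi_n$, so the input $e^n/2$ produces the state $\xi_n/4$.

\begin{proposition}
\label{prop_state}
Suppose the state equation has the ESP.
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item For any Borel readout $g\colon\Xc\to\Yc$, the functional $z\mapsto g(x_0)$ is measurable.
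Hence, it has the FMP whenever its filter is differentiable.
\item Suppose $f$ has a Fr\'echet derivative that is uniformly continuous on bounded sets.
Suppose also that, along each solution, the linearized equation
\begin{equation}
\label{eq_lin}
	v_t=D_xf(x_{t-1},z_t)v_{t-1}+b_t,\qquad t\le0,
\end{equation}
has exactly one bounded solution for every $b\in\ell^\infty(\Xc)$.
Then, for every $r<R$, there are $C>0$ and $\lambda\in(0,1)$ such that $H(z)=x_0$ satisfies
\[
	\norm{H(z)-H(z')}\le C\sup_{n\ge0}\lambda^n\norm{z_{-n}-z'_{-n}},\qquad z,z'\in K_r.
\]
\end{enumerate}
\end{proposition}

The solvability assumptions in (ii) concern one trajectory at a time and contain no rate.
The conclusion is exponential and uniform over all inputs of a given amplitude.

\section{Conclusion}

We have bounded the non-fading memory of a continuous and measurable time-invariant filter by the corners of its response.
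For differentiable filters, this reduces fading memory to measurability.
With more regularity, it yields characterizations by convolution representations of the linearizations and by Volterra representations.
The estimate and the convolution theorem remain valid in continuous time, as shown in Appendix \ref{app_cont}.

Two questions remain open.
We have not determined the optimal constant in Theorem \ref{thm_main}.
Nor do we know whether the second derivative is needed for the implication from (iv) to (i) in Theorem \ref{thm_conv}.
It is used only to exclude non-measurable functionals.

\appendix

\section{Technical details for Section III}

\subsection*{Baire category}

We use two standard facts about Polish spaces.
First, a map with the Baire property into a separable metric space has a continuous restriction to some comeager set \cite[Thm.~8.38]{Kec}.
Second, by the Kuratowski--Ulam theorem, a set $E\subseteq X\times X'$ with the Baire property is comeager if and only if its section over $x$ is comeager in $X'$ for comeager many $x\in X$ \cite[Thm.~8.41]{Kec}.
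Topological terms refer to product topologies unless a norm is mentioned.
A subset of $A^{\Z_-}$ is a \emph{tail set} if it is stable under replacing finitely many entries by arbitrary elements of $A$.

\begin{lemma}
\label{lem_cat}
Let $A$ be a non-empty $G_\delta$ subset of a separable Banach space, and let $E\subseteq A^{\Z_-}$.
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item If $E$ is non-meager, has the Baire property, and satisfies $T(E)\subseteq E$, then $E$ is comeager.
\item If $E$ is comeager, there is a comeager tail set $E^*$ contained in the closure of $E$ for the supremum norm.
\item Let $B$ be an open or closed ball in $\Zc$.
For each $t\le0$, let $C_t$ be a bounded convex subset of a normed space, and let $\pi_t\colon C_t\to B$ be continuous, affine, and surjective.
Then, $\pi=\prod_t\pi_t$ maps non-empty open sets onto sets with non-empty interior in $B^{\Z_-}$.
Consequently, taking preimages under $\pi$ preserves dense open sets, meager sets, and sets with the Baire property.
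\end{enumerate}
\end{lemma}

\begin{proof}
(i)
The set $E$ is comeager in a non-empty open set that restricts only the $n$ most recent entries, for some $n$.
By the Kuratowski--Ulam theorem, $T^n(E)$ is comeager, and $T^n(E)\subseteq E$.

(ii)
Let $E^*$ consist of those $y$ for which $\{a\in A^n:(\dots,y_{-n-1},y_{-n},a)\in E\}$ is dense in $A^n$ for all sufficiently large $n$.
This is a tail set contained in the norm closure of $E$.
It is comeager by the Kuratowski--Ulam theorem, applied once for each $n$.

(iii)
A neighborhood of $p$ in $C_t$ contains $(1-\mu)p+\mu C_t$ for some $\mu\in(0,1)$.
The image of this set is the ball $(1-\mu)\pi_t(p)+\mu B$.
Apply this to the finitely many restricted factors of a basic open set, and use surjectivity on the other factors.
\end{proof}

\subsection*{The corner estimate}

Let $H$ be as in Theorem \ref{thm_main}, where we may assume $\chi(U)<\infty$.
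Fix $c>\chi(U)$ and $r<\rho<R$.
Let $B$ be the \emph{open} ball of radius $\rho$ around $0$ in $\Zc$, and let $\Omega=\Omega_\rho=B^{\Z_-}$.
This is a dense $G_\delta$ subset of $K_\rho$ that contains $K_r$.
The first lemma is the only step of the proof that uses time-invariance.

\begin{lemma}
\label{lem_generic}
There are $\delta>0$ and a comeager tail set $\Gamma\subseteq\Omega$ with the following properties.
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item If $z\in\Gamma$, if $b$ is finitely supported with $\norm{b}\le s\le\delta$, and if $z\pm b\in\Omega$, then $\norm{\Delta_bH(z)}\le2cs$.
\item For every $\eta>0$, the union $O_\eta$ of all open sets $O\subseteq\Omega$ with $\operatorname{diam}H(O\cap\Gamma)\le\eta$ is dense in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)
We regard $\Omega\times K_1$ as a space of sequences of pairs.
For an integer $k>1/(R-\rho)$, let $E_k$ be the set of $(z,h)\in\Omega\times K_1$ such that
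\[
	\norm{\Delta_{sT^nh}H(T^nz)}\le cs\qquad\text{for all } n\ge0 \text{ and } s\in(0,1/k].
\]
By $\infty$-continuity, it suffices to test rational $s$.
Lemma \ref{lem_cat}.(iii) applies to the maps $(z,h)\mapsto z\pm sh$ onto $\Omega_{\rho+s}$ and to the projection onto $\Omega$.
Moreover, $T$ is continuous and open.
Hence, $E_k$ has the Baire property.
The sets $E_k$ cover $\Omega\times K_1$ because $c>\chi(U)$, and $T(E_k)\subseteq E_k$.
By Baire's theorem and Lemma \ref{lem_cat}.(i), some $E_k$ is comeager.
Set $\delta=1/k$.
By Lemma \ref{lem_cat}.(ii) and $\infty$-continuity,
\begin{equation}
\label{eq_pairs}
	\norm{\Delta_{sh}H(z)}\le cs\qquad\text{for all }(z,h)\in E_k^*\text{ and }s\in(0,\delta].
\end{equation}
The projection $\Gamma_1$ of $E_k^*$ to $\Omega$ is a tail set, and it is comeager by the Kuratowski--Ulam theorem.

Let $z\in\Gamma_1$, and let $b$ and $s>0$ be as in (i).
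Take $h$ with $(z,h)\in E_k^*$ and $n$ with $P_nb=b$, and put $u=sQ_nh$.
Expanding both sides shows that
\[
	2\Delta_bH(z)=\Delta_{u+b}H(z)+\Delta_{u-b}H(z)-\Delta_uH(z+b)-\Delta_uH(z-b).
\]
The four pairs $(z,(u\pm b)/s)$ and $(z\pm b,u/s)$ lie in $\Omega\times K_1$ and differ from $(z,h)$ in finitely many entries.
So they belong to $E_k^*$, and \eqref{eq_pairs} bounds the right-hand side by $4cs$.

(ii)
Take a comeager set $C\subseteq\Omega$ such that $H|_C$ is continuous, and put $\Gamma=\Gamma_1\cap C^*$.
An open set $O\subseteq\Omega$ is also relatively open for the norm.
Therefore, $H(O\cap C^*)$ lies in the closure of $H(O\cap C)$ by $\infty$-continuity.
It follows that $C\subseteq O_\eta$.
\end{proof}

Part (ii) controls the oscillation of $H|_\Gamma$ near most points.
To reach a prescribed point, we make it the root of a binary tree whose leaves all lie in $O_\eta$.
Moving fewer and fewer coordinates in successive small steps is an idea of H\'ajek \cite{Haj}.
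Averaging over a tree lets us do so without derivatives or Lipschitz bounds.

\begin{lemma}
\label{lem_tree}
Let $x\in K_r$ and $\eta>0$.
There are $N\in\N$, $\epsilon>0$, and $y\in\Yc$ such that
\[
	\norm{H(z)-y}\le2c(r+\rho)+\eta\qquad\text{for all }z\in\Gamma\text{ with }\norm{P_N(z-x)}<\epsilon.
\]
\end{lemma}

\begin{proof}
Choose $k\in\N$ so large that $s=(r+\rho)/k$ is at most $\min\{\delta,\rho-r\}$.
Let $\Sigma$ be the set of words in the letters $+,-$ of length at most $k$, and call the words of length $k$ leaves.
For $p\in\Zc$ with $\norm{p}\le r$, let $M(p)$ be the set of families $(p^\sigma)_{\sigma\in\Sigma}$ in $B$ such that $p^\emptyset=p$ and
\[
	p^\sigma=\tfrac12(p^{\sigma+}+p^{\sigma-}),\qquad\norm{p^{\sigma+}-p^\sigma}\le s
\]
for every word $\sigma$ that is not a leaf.
This is a bounded convex subset of $\Zc^\Sigma$.

For each leaf $\sigma$, evaluation at $\sigma$ maps $M(p)$ \emph{onto} $B$.
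Indeed, given $a\in B$, put $v=(a-p)/k$, so that $\norm{v}<s$.
Assign $p+iv$ to the initial segment of $\sigma$ of length $i$.
Assign $p+(i-1)v$ to every word that follows $\sigma$ for exactly $i$ letters and then deviates from it.
These values lie on the segment from $p$ to $a$, except for $p-v$, whose norm is less than $r+s\le\rho$.
So we obtain an element of $M(p)$ with $p^\sigma=a$.

An element of $\prod_tM(x_t)$ is a family $(x^\sigma)_{\sigma\in\Sigma}$ in $\Omega$ with $x^\emptyset=x$.
By Lemmas \ref{lem_cat}.(iii) and \ref{lem_generic}.(ii), for each leaf $\sigma$, the condition $x^\sigma\in O_\eta$ defines a dense open set of such families.
There are finitely many leaves, so we can fix a family that satisfies all these conditions.
For each leaf, take a basic open set $O^\sigma\ni x^\sigma$ with $\operatorname{diam}H(O^\sigma\cap\Gamma)\le\eta$ and a point $y^\sigma\in H(O^\sigma\cap\Gamma)$.
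Let $y$ be the average of the $2^k$ points $y^\sigma$.
Choose $N$ so that each $O^\sigma$ restricts only the $N$ most recent entries.

For $z\in\Gamma$, put $z^\sigma=z+P_N(x^\sigma-x)$.
Since $B$ is open, there is an $\epsilon>0$ such that $\norm{P_N(z-x)}<\epsilon$ implies $z^\sigma\in\Omega$ for all words and $z^\sigma\in O^\sigma$ for all leaves.
Then, every $z^\sigma$ lies in the tail set $\Gamma$.
By Lemma \ref{lem_generic}.(i),
\[
	\big\lVert\tfrac12\big(H(z^{\sigma+})+H(z^{\sigma-})\big)-H(z^\sigma)\big\rVert\le2cs
\]
whenever $\sigma$ is not a leaf.
Summing over the $k$ levels, the average of $H(z^\sigma)$ over the leaves is within $2cks=2c(r+\rho)$ of $H(z)$.
That average is also within $\eta$ of $y$.
\end{proof}

The last step passes from $\Gamma$ to arbitrary inputs.
It is a maximum principle of the kind known for differentiable functions on spaces without smooth bump functions \cite{BF,DM}.
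The proof combines the ordering argument behind Ekeland's principle \cite{Eke} with a variant of Talagrand's description of comeager sets by blocks \cite{Tal}.

\begin{lemma}
\label{lem_max}
Let $z\in K_r$, $N\in\N$, $y\in\Yc$, and $\eta>0$.
There is a $z'\in\Gamma$ with $P_Nz'=P_Nz$ and
\[
	\norm{H(z)-y}\le\norm{H(z')-y}+c(r+\rho)+\eta.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: blocks.}
Let $I=[-(\rho-r)/(\rho+r),1]$.
For $a\in\Omega$ and $q\in I^{\Z_-}$, the sequence $z+q(a-z)$, with entry-wise product, lies in $\Omega$.
Let $\Lambda_j$ be the finite set of non-zero integer multiples of $2^{-j}$ in $I$.
Take dense open sets $G_1\supseteq G_2\supseteq\cdots$ in $\Omega$ whose intersection lies in $\Gamma$.

Suppose $q$ has entries in $\bigcup_j\Lambda_j$, all but finitely many of them equal to $1$.
Then, $a\mapsto z+q(a-z)$ is a homeomorphism of $\Omega$ onto an open subset of $\Omega$.
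There are countably many such $q$.
By Baire's theorem, we can fix $a\in\Omega$ with $z+q(a-z)\in G_j$ for all these $q$ and all $j$.

Put $n_1=N$.
Given $n_j$, consider the finitely many points $z+q(a-z)$ for which the $n_j$ most recent entries of $q$ lie in $\Lambda_j$ and the others equal $1$.
Since $G_j$ is open, there is an $n_{j+1}>n_j$ such that $G_j$ contains every element of $\Omega$ that shares its $n_{j+1}$ most recent entries with one of these points.
Define
\[
	u^j=(P_{n_{j+1}}-P_{n_j})(a-z),\qquad z(\tau)=z+\sum_{j\ge1}\tau_ju^j\in\Omega\quad(\tau\in I^\N).
\]
The $u^j$ have disjoint supports and norm at most $r+\rho$, and $P_Nz(\tau)=P_Nz$.
We claim that
\begin{equation}
\label{eq_blocks}
	\tau\in\Lambda_m^\N\text{ for some }m,\quad\tau_j=1\text{ infinitely often}
	\qquad\Longrightarrow\qquad z(\tau)\in\Gamma.
\end{equation}
Indeed, $z(\tau)+P_N(a-z)$ lies in $G_j$ for each $j\ge m$ with $\tau_j=1$, by the choice of $n_{j+1}$.
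So it lies in $\Gamma$, and $\Gamma$ is a tail set.

\emph{Step 2: a maximal element.}
Equip $I^\N$ with the supremum metric, which is complete.
The functions $g(\tau)=\norm{H(z(\tau))-y}$ and $\ell(\tau)=\limsup_j\tau_j$ are continuous.
Write $\tau\preceq\tau'$ if
\[
	\norm{\tau'-\tau}\le\ell(\tau')-\ell(\tau)
	\quad\text{and}\quad
	g(\tau)\le g(\tau')+c(r+\rho)\big(\ell(\tau')-\ell(\tau)\big).
\]
This relation is reflexive, transitive, and closed.
Starting from $\tau^0=0$, choose $\tau^{k+1}\succeq\tau^k$ with
\[
	\ell(\tau^{k+1})\ge\sup\{\ell(\tau'):\tau'\succeq\tau^k\}-2^{-k}.
\]
The numbers $\ell(\tau^k)$ are non-decreasing and at most $1$, so $(\tau^k)_k$ is a Cauchy sequence.
Its limit $\tau$ satisfies $\tau\succeq\tau^k$ for all $k$.
Hence, $\tau\succeq0$, and no $\tau'\succeq\tau$ has $\ell(\tau')>\ell(\tau)$.

\emph{Step 3: $\ell(\tau)=1$.}
Otherwise, $\ell(\tau)\in[0,1)$ is an interior point of $I$.
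Choose $j_1<j_2<\cdots$ such that the numbers $\tau_{j_i}$ converge to $\ell(\tau)$ and stay away from the endpoints of $I$.
Let $\theta_{j_i}=(-1)^i$, and let $\theta_j=0$ for all other $j$.
For small $s>0$, \emph{both} sequences $\tau\pm s\theta$ lie in $I^\N$ and satisfy $\ell(\tau\pm s\theta)=\ell(\tau)+s$.
The direction $h=\sum_j\theta_ju^j$ has norm at most $r+\rho$.
Since $c>\chi(U)$, we have $\norm{\Delta_{sh}H(z(\tau))}\le c(r+\rho)s$ for small $s$.
The triangle inequality gives
\[
	g(\tau)\le\tfrac12\big(g(\tau+s\theta)+g(\tau-s\theta)\big)+c(r+\rho)s.
\]
So $\tau\preceq\tau+s\theta$ or $\tau\preceq\tau-s\theta$, contradicting Step 2.

\emph{Step 4: rounding.}
From $0\preceq\tau$ we get $g(0)\le g(\tau)+c(r+\rho)$.
Let $\tau'_j$ be the smallest element of $\Lambda_m$ that is at least $\tau_j$.
Then, $\norm{\tau'-\tau}\le2^{1-m}$, so $g(\tau)\le g(\tau')+\eta$ if $m$ is large.
By Step 3, $\tau'_j=1$ infinitely often.
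Thus, $z'=z(\tau')$ lies in $\Gamma$ by \eqref{eq_blocks}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_main}}]
Let $x\in K_r$ and $\eta>0$, and take $N$, $\epsilon$, and $y=y_x$ from Lemma \ref{lem_tree}.
The set $W_x=\{z\in K_r:\norm{P_N(z-x)}<\epsilon\}$ is an open neighborhood of $x$ in $K_r$.
For $z\in W_x$, Lemma \ref{lem_tree} applies to the point $z'$ of Lemma \ref{lem_max}.
Therefore,
\[
	\norm{H(z)-y_x}\le3c(r+\rho)+2\eta\qquad\text{for all }z\in W_x.
\]
Take a locally finite partition of unity $(\phi_i)_i$ on the metrizable space $K_r$ with $\phi_i$ supported in some $W_{x_i}$.
Then, $G=\sum_i\phi_iy_{x_i}$ is continuous, and $\norm{H-G}\le3c(r+\rho)+2\eta$ on $K_r$.
Now let $\eta\downarrow0$, $\rho\downarrow r$, and $c\downarrow\chi(U)$.
\end{proof}

\subsection*{The convolution theorem}

To dispense with measurability in Theorem \ref{thm_conv}.(iv), we use a quantitative form of Kempisty's argument for separately quasi-continuous functions \cite{Kem}, followed by repeated halving as in Goursat's proof of Cauchy's theorem.

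\begin{lemma}
\label{lem_goursat}
If $H$ is twice Fr\'echet differentiable and every $DH(z)$ has a formal convolution representation, then $H$ is measurable.
\end{lemma}

\begin{proof}
Consider balls $C=p+K_\rho\subseteq\Vc$ with the product topology.
Let $\omega(C)\in[0,\infty]$ be the infimum of all $\epsilon$ with the following property: for every $z\in C$, every neighborhood of $z$ in $C$ contains a non-empty open set on which $\norm{H-H(z)}\le\epsilon$.
We first show that
\begin{equation}
\label{eq_three}
	\omega(C)\le3\sup\{\omega(C'):C'\subseteq C\text{ is a ball of radius }\rho/2\}.
\end{equation}
Let $\epsilon$ exceed the supremum, and put $F(a,b)=H(p+a+b)$ for $a,b\in K_{\rho/2}$.
Each partial map of $F$ is a translate of the restriction of $H$ to one of the balls $C'$.
Given $z\in C$ and a neighborhood $O$ of $z$, put $a_0=b_0=(z-p)/2$.
Take open sets $A\ni a_0$ and $B\ni b_0$ in $K_{\rho/2}$ with $p+A+B\subseteq O$.

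There is a non-empty open set $A_1\subseteq A$ on which $\norm{F(\cdot,b_0)-H(z)}\le\epsilon$.
For each $a\in A_1$, there is a non-empty set $B_a\subseteq B$ from a fixed countable base on which $\norm{F(a,\cdot)-F(a,b_0)}\le\epsilon$.
By Baire's theorem, there are a basic set $B_1$ and a non-empty open set $A_2\subseteq A_1$ in which $S=\{a\in A_1:B_a=B_1\}$ is dense.
Let $(a,b)\in A_2\times B_1$.
On some non-empty open subset of $A_2$, we have $\norm{F(\cdot,b)-F(a,b)}\le\epsilon$.
This subset contains a point $a'\in S$.
Passing from $F(a,b)$ to $F(a',b)$, then to $F(a',b_0)$, and then to $H(z)$, we find $\norm{F(a,b)-H(z)}\le3\epsilon$.
By Lemma \ref{lem_cat}.(iii), the subset $p+A_2+B_1$ of $O$ has non-empty interior.
This proves \eqref{eq_three}.

Suppose that $\omega(K_r)>\gamma>0$ for some $r<R$.
By \eqref{eq_three}, there are nested balls $C_j$ of radius $2^{-j}r$ with $\omega(C_j)>3^{-j}\gamma$.
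They have a common point $z$.
By Taylor's theorem, there is an $M$ such that
\[
	\norm{H(x)-H(z)-DH(z)(x-z)}\le M4^{-j}\qquad\text{for all large } j \text{ and all } x\in C_j.
\]
The bounded linear map $DH(z)$ has the minimal FMP, and its filter has no corners.
By Remark \ref{rem_easy} and Theorem \ref{thm_main}, it is continuous for the product topology on bounded sets.
Hence, $\omega(C_j)\le2M4^{-j}$ for large $j$, which is a contradiction.

So $\omega(K_r)=0$.
For each $\epsilon>0$, the open sets on which $H$ oscillates by at most $\epsilon$ therefore have a dense union.
Thus, $H|_{K_r}$ is continuous at comeager many points and has the Baire property.
\end{proof}

Once fading memory is known, uniform bounds follow from a single input.

\begin{remark}
\label{rem_orbit}
Let $X=K_r$ or $X=K_r\times K_1$.
Concatenating all finite words over a countable dense set of entries gives a point whose orbit under $T$ is dense in $X$.
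The norm of a continuous map on $X$ has the same supremum on this orbit as on $X$.
In particular, if continuous maps $X\to\Yc$ converge uniformly on this orbit, then they converge uniformly on $X$, and the limit is continuous.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_conv}}]
Since $\chi(U)=0$, the equivalence of (i)--(iii) follows from Remark \ref{rem_easy} and Theorem \ref{thm_main}.
For twice differentiable $H$, (iv) implies (iii) by Lemma \ref{lem_goursat}.
It is clear that (v) implies (i).

Assume (i).
For $0<s<R-r$, the quotients $(H(z+sh)-H(z))/s$ are continuous on $K_r\times K_1$.
As $s\downarrow0$, they converge uniformly on each orbit to a limit that is bounded on that orbit, because $U$ is differentiable.
By Remark \ref{rem_orbit},
\begin{equation}
\label{eq_DH}
	(z,h)\mapsto DH(z)h\quad\text{is bounded and continuous on }K_r\times K_1.
\end{equation}
In particular, $DH(z)P_nh\to DH(z)h$, which is (iv).

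If $\Zc$ is finite-dimensional, then $K_r\times K_1$ is compact.
By uniform continuity, $\epsilon_n=\sup_{z\in K_r}\norm{DH(z)Q_n}$ tends to zero.
Choose $0=n_0<n_1<\cdots$ with $\epsilon_{n_j}\le4^{-j}$ for $j\ge1$, and let $w_t=2^{-j}$ for $n_j\le-t<n_{j+1}$.
Splitting $h$ into these blocks gives $\norm{DH(z)h}\le(\epsilon_0+1)\norm{h}_w$ for $z\in K_r$.
The mean value inequality yields (v).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor_approx}}]
Such approximants are continuous on $K_r$ by Theorem \ref{thm_main}, and so are their uniform limits.
Conversely, polynomials in finitely many entries are measurable and have differentiable filters.
They are dense in $C(K_r,\Yc)$ by the Stone--Weierstrass theorem, as in \cite{BC}.
\end{proof}

\section{Technical details for Section IV}

\begin{proof}[\textbf{Proof of Theorem \ref{thm_volterra}}]
Assume (i), and let $V_m(z,h)=D^mH(z)(h,\dots,h)/m!$.
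We have
\[
	(m+1)V_{m+1}(z,h)=\lim_{s\downarrow0}\frac{V_m(z+sh,h)-V_m(z,h)}{s},
\]
uniformly on each orbit, because $U$ is smooth.
By induction and Remark \ref{rem_orbit}, every $V_m$ is continuous on $K_\rho\times K_1$ for all $\rho<R$.
Fix $\rho\in(r,R)$ and a point $(z^*,h^*)$ with dense orbit in $K_\rho\times K_1$.
Analyticity of $U$ at $z^*$ gives a $k>0$ such that $\norm{V_m}\le k^m$ on this orbit for all $m\ge1$.
The same bound then holds on all of $K_\rho\times K_1$.
Put $\epsilon=\min\{1/(2k),\rho-r\}$.
For $z\in K_r$ and $h\in K_\epsilon$, both $V_m(z,h)$ and the remainder of the Taylor polynomial of degree $m-1$ have norm at most $2^{-m}$.
Finally, $V_m(z,h)=\lim_nV_m(z,P_nh)$ by continuity and homogeneity.
Expanding $V_m(z,P_nh)$ multilinearly gives \eqref{eq_volterra}.
This proves (iii), which implies (ii).

Assume (ii), with radius $\epsilon$ at $z^0$.
By \eqref{eq_volterra}, the map $h\mapsto H(z^0+h)$ is Borel on $K_\epsilon$.
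If $\norm{z-z^0}<\epsilon$, then $DH(z)$ is a limit of Borel difference quotients on each ball.
It therefore has the FMP by Theorem \ref{thm_main}.
The maps with a formal convolution representation form a closed subspace $\mathcal C$ of the bounded linear maps $\ell^\infty(\Zc)\to\Yc$.
The real analytic map $z\mapsto DH(z)+\mathcal C$ into the quotient space vanishes near $z^0$, and hence on the connected set $\Vc$.
Now (i) follows from Theorem \ref{thm_conv}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop_state}}]
(i)
The pairs $(z,x)\in K_r\times\Xc^{\Z_-}$ in which $x$ is a bounded solution for $z$ form a Borel set.
A map between Polish spaces with a Borel graph is Borel \cite[Thm.~14.12]{Kec}.

(ii)
By uniqueness, $U(z)$ is the bounded solution for the input $z$.
The map $(x,z)\mapsto(x_t-f(x_{t-1},z_t))_t$ is of class $C^1$ from $\ell^\infty(\Xc)\times\Vc$ to $\ell^\infty(\Xc)$.
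By assumption, its partial derivative in $x$ is bijective at every solution.
The implicit function theorem and the ESP show that $U$ is of class $C^1$.
So $H$ has the FMP by (i).
Consequently, the maps
\[
	A(z)=D_xf(H(Tz),z_0),\qquad\Pi_n(z)=A(z)A(Tz)\cdots A(T^{n-1}z)
\]
are continuous on $K_r$ in the operator norm.

Let $z^*$ have a dense orbit in $K_r$, put $A_t=A(T^{-t}z^*)$, and let $M$ be the norm of the solution operator $b\mapsto v$ of \eqref{eq_lin} for the input $z^*$.
We apply Perron's classical argument.
Given $s\le0$ and $\xi\in\Xc$, let $v_t=A_t\cdots A_{s+1}\xi$ for $t\ge s$, and let $v_t=0$ for $t<s$.
This sequence solves \eqref{eq_lin} for the impulse $\xi$ at time $s$, and $((t-s+1)v_t)_t$ solves \eqref{eq_lin} for $b=v$.
Hence, $(t-s+1)\norm{v_t}\le M^2\norm{\xi}$.
This says that $\norm{\Pi_n}\le M^2/(n+1)$ on the orbit of $z^*$, and thus on $K_r$.
Since $\Pi_{n+m}(z)=\Pi_n(z)\Pi_m(T^nz)$, it follows that $\norm{\Pi_n}\le C_1\mu^n$ on $K_r$ for some $\mu\in(0,1)$.

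Differentiating the state equation gives $DH(z)Q_nh=\Pi_n(z)DH(T^nz)T^nh$.
With \eqref{eq_DH}, we obtain $\norm{DH(z)Q_n}\le C_2\mu^n$, and so $\norm{DH(z)h}\le C_2\sum_n\mu^n\norm{h_{-n}}$ on $K_r$.
The mean value inequality gives the claim for any $\lambda\in(\mu,1)$.
\end{proof}

\section{Continuous-time functionals}
\label{app_cont}

Let $H$ be a real-valued map on the open ball of radius $R$ in the space $C_b((-\infty,0],\R^d)$ of bounded continuous inputs.
Its filter is $U(u)(s)=H(u(\cdot+s))$, $s\le0$.
We give the closed balls the topology of locally uniform convergence.
Continuity for this topology is the fading memory of \cite{BC}.
The FMP, differentiability, $d_r(H)$, and $\chi(U)$ are defined as before, with suprema over real times.
No bound on the slew rate of the inputs is imposed.

\begin{proposition}
\leavevmode
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item If $H$ is continuous for the supremum norm and Borel on each closed ball of radius less than $R$, then $d_r(H)\le6r\,\chi(U)$ for all $r<R$.
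\item Suppose $U$ is differentiable and $H$ is twice Fr\'echet differentiable.
Then, $H$ has the FMP if and only if every $DH(u)$ is given by integration against a finite $\R^d$-valued Borel measure on $(-\infty,0]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Zc=C([-1,1],\R^d)$.
Define linear maps between $\ell^\infty(\Zc)$ and $C_b((-\infty,0],\R^d)$ by
\[
	(Jz)(s)=\sum_{t\le0,\ |s-t|<1}(1-|s-t|)\,z_t(s-t),
	\qquad
	(Eu)_t(\sigma)=u(\min\{t+\sigma,0\}).
\]
Both have norm one, and both are continuous on balls for the product topology and the topology of locally uniform convergence.
Moreover, $JE=\mathrm{id}$ and $(JTz)(s)=(Jz)(s-1)$.
Hence, the filter $\tilde U$ of $\tilde H=H\circ J$ is $U\circ J$ sampled at the integers.
In particular, $\chi(\tilde U)\le\chi(U)$, and $H=\tilde H\circ E$.

(i)
If $G$ approximates $\tilde H$ on $K_r$, then $G\circ E$ approximates $H$ at least as well.
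So the claim follows from Theorem \ref{thm_main}.

(ii)
If every $DH(u)$ is given by a measure, then $D\tilde H(z)=DH(Jz)\circ J$ has the minimal FMP by dominated convergence.
By Theorem \ref{thm_conv}, $\tilde H$ has the FMP, and so does $H$.
Conversely, if $H$ has the FMP, then $DH(u)$ is Borel on balls and has the FMP by (i).
By the Riesz theorem, it is given by a finite measure on compactly supported inputs.
Cutting off a general input and using dominated convergence extends the formula.
\end{proof}

\end{document}
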